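# Mathematical programs with complementarity constraints: Sharp rates for the smoothing method without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program P with complementarity constraints and $C^2$ data is approximated by programs $P_\tau$ in which each complementarity product equals $\tau>0$. Let $\bar x$ be a local minimizer of order two with a unique multiplier vector. We prove that the distance from $\bar x$ to every nearby KKT point of $P_\tau$ has exact order $\tau$, $\tau^{1/2}$ or $\tau^{1/3}$. The last case occurs if and only if some biactive pair has exactly one vanishing multiplier. The KKT point is locally unique if MPEC-LICQ and a strong second order condition hold and each biactive pair has a positive multiplier.

We also consider minimizers of $P_\tau$ over a fixed compact neighborhood of a solution set with growth of order $\omega\ge2$. The known convergence exponent $1/(2\omega)$ is raised to $1/(2\omega-1)$ under MPEC-LICQ, and to $\min\{2/(3\omega),1/(2\omega-2)\}$ for a single solution with a unique multiplier. Neither exponent can be increased.

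**Keywords:** complementarity constraints, smoothing, exact order of convergence, degenerate multipliers, growth conditions.

**MSC:** 90C30, 90C31, 90C33.

## 1. Introduction

We study the family of programs

$$P_\tau:\qquad \min_x f(x)\quad\text{s.t.}\quad g_j(x)\ge0,\ j\in J,\qquad (r_i(x),s_i(x))\in\Gamma_\tau,\ i\in I, \tag{1}$$

where $\Gamma_\tau=\{(u,v)\mid u,v\ge0,\ uv=\tau\}$. The index sets are finite, $I\neq\emptyset$, and $f,g_j,r_i,s_i\in C^2(\mathbb R^n,\mathbb R)$. The member $P=P_0$ is a program with complementarity constraints (MPEC). The smoothing method solves $P_\tau$ for small $\tau>0$ instead, and the question is how large an error this causes.

The main theorem of Bouza and Still [2, Theorem 5.1] treats a local minimizer $\bar x$ of P satisfying linear independence (MPEC-LICQ), strict complementarity of the multipliers (MPEC-SC) and a second order condition (MPEC-SOC). It gives a locally unique minimizer of $P_\tau$ at distance $O(\sqrt\tau)$ from $\bar x$.

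Our main result, Theorem 5.2, drops MPEC-SC and weakens MPEC-LICQ to uniqueness of the multiplier. Call $i$ *biactive* if $r_i(\bar x)=s_i(\bar x)=0$. Under MPEC-SOC, for small $\tau$, all KKT points $x$ of $P_\tau$ near $\bar x$ satisfy

$$c\,\tau^\theta\le\|x-\bar x\|\le K\tau^\theta .$$

Here $\theta=1$ if no index is biactive, $\theta=1/3$ if some biactive pair has exactly one zero multiplier, and $\theta=1/2$ otherwise. Under MPEC-LICQ the theorem also gives uniqueness from conditions weaker than MPEC-SC together with MPEC-SOC.

Theorem 5.1 deals with growth of any order $\omega\ge2$. It bounds the error $e(\tau)$, defined below, by $O(\tau^\theta)$ with the following optimal exponents.

| Assumptions | $\theta$ |
|---|---|
| compact solution set, MPEC-LICQ on it | $1/(2\omega-1)$ |
| single solution, unique multiplier, $2\le\omega\le4$ | $2/(3\omega)$ |
| single solution, unique multiplier, $\omega\ge4$ | $1/(2\omega-2)$ |
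| single solution, MPEC-LICQ, $C^3$ data, $\omega=3$ | $1/4$ |

Section 2 contains the examples that prove optimality, followed by the constraint qualifications. Section 3 treats optimality conditions, and Section 4 compares the feasible sets of P and $P_\tau$. The convergence theorems are proved in Section 5.

Our notation is as follows. Gradients are row vectors, $B_\varepsilon(x)$ is the open Euclidean ball, and $c,K$ are positive constants that may change between statements. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The feasible set of $P_\tau$ is $\mathcal F_\tau$. For a fixed compact set $N$, let $\varphi_\tau$ and $\mathcal S_\tau$ be the minimal value and the set of minimizers of $f$ on $\mathcal F_\tau\cap N$. The index $\tau=0$ is omitted, and we always assume $\emptyset\ne\mathcal S\subset\operatorname{int}N$. This covers strict local minimizers ($N$ a small ball) and global minimizers over uniformly bounded feasible sets ($N$ a large ball). The error of the method is

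$$e(\tau)=\max_{x\in\mathcal S_\tau}\operatorname{dist}(x,\mathcal S).$$

The set $\mathcal S$ has *order* $\omega$ if, for some $\kappa>0$,

$$f(x)\ge\varphi+\kappa\operatorname{dist}(x,\mathcal S)^\omega\qquad\text{for all }x\in\mathcal F\text{ near }\mathcal S. \tag{2}$$

For $\mathcal S=\{\bar x\}$ we speak of a minimizer of order $\omega$.

We now turn to earlier work. Limits of stationary points of the smoothed programs were studied in [3, 5]. Without MPEC-SC, the best rates we know of are $O(\tau^{1/4})$ at a minimizer of order two, due to Ralph and Wright [9], and $O(\tau^{1/(2\omega)})$ at a minimizer of order $\omega$ under MPEC-LICQ [2, Corollaries 5.1 and 5.2]. An example with rate $\tau^{1/3}$ is given in [2, Example 5.1]; see also [9]. Theorem 5.2 closes the gap between $1/4$ and $1/3$. More recently, Lämmel and Shikhman [8] showed that smoothing traces nondegenerate C-stationary points uniquely and preserves their index. Their nondegeneracy condition requires all biactive multipliers to be nonzero. For the related log-barrier method, rates without strict complementarity were obtained by Wright and Orban [13].

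Several of our tools are borrowed. The use of active constraints as coordinates comes from [12, 2]. Multiplier estimates under the strict Mangasarian–Fromovitz condition, and the testing of KKT equations against a difference of solutions, are classical in sensitivity analysis [1]. The requirement of one positive multiplier per biactive pair is the partial strict complementarity of [9]. The gain over $1/(2\omega)$ comes from a cancellation: passing from $\mathcal F$ to $\mathcal F_\tau$ and back changes $f$ by two terms of size $\sqrt\tau$, which we match instead of estimating them separately.

## 2. Examples and constraint qualifications

In the examples $N=[-\frac12,\frac12]^n$, the parameter $\tau$ is small, and each pair of variables $(u,v)$ or $(u_i,v_i)$ is constrained to $\Gamma_\tau$. The constraint qualifications are defined after the examples. MPEC-LICQ holds in the first three.

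**Example 2.1** (cf. [2, Examples 2.4 and 5.1]). For $f=u+v^\omega$ with $\omega\in\{2,3\}$, the origin has order $\omega$. The solution of $P_\tau$ has $v=(\tau/\omega)^{1/(\omega+1)}$, which gives the rates $\tau^{1/3}$ and $\tau^{1/4}$. For $f=u^2+v^2$ the solution is $(\sqrt\tau,\sqrt\tau)$. Thus two vanishing multipliers can be less harmful than one.

**Example 2.2.** (i) For $f=(1-z)(u+v)+|z|^\omega$ with $\omega\ge2$, the origin has order $\omega$. The solution of $P_\tau$ is $u=v=\sqrt\tau$, $z=(2\sqrt\tau/\omega)^{1/(\omega-1)}$. Hence $e(\tau)\asymp\tau^{1/(2\omega-2)}$.

(ii) For $\omega>2$ and $a>2$ let

$$f=u+v^2+G(v,z),\qquad G(v,z)=\frac{(|v|^a-|z|^\omega)^2}{|v|^a+|z|^\omega},\qquad G(0,0)=0.$$

The function $G$ is $C^2$ off the origin, and $G(t^{1/a}v,t^{1/\omega}z)=tG(v,z)$ for $t>0$. Since $1/a,1/\omega<1/2$, its derivatives of order at most two scale with positive powers of $t$. They therefore tend to zero at the origin, so $G\in C^2$. As $G\ge|z|^\omega-3|v|^a$, the origin has order $\omega$.

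The solutions of $P_\tau$ satisfy $v=(\tau/2)^{1/3}$ and $G=0$. Thus $e(\tau)\ge(\tau/2)^{a/(3\omega)}$, where $a$ may be arbitrarily close to $2$.

A continuum of solutions can slow the convergence further.

**Example 2.3.** For $\omega>2$, minimize

$$u_1+zv_1+v_1^2+(1-w)(u_2+v_2)+|z-w^2|^\omega\quad\text{s.t.}\quad z\ge0,\ \ -\tfrac14\le w\le\tfrac14 .$$

The set $\mathcal S$ is given by $u_i=v_i=0$, $z=w^2$, and has order $\omega$. Put $\alpha=\tau^{1/(4\omega-2)}$. The point of $\mathcal F_\tau$ with $v_1=\tau^{1/3}$, $v_2=\sqrt\tau$, $w=\alpha$, $z=0$ shows that

$$\varphi_\tau\le2\sqrt\tau-\alpha\sqrt\tau+2\tau^{2/3}\le2\sqrt\tau\,(1-\alpha/4).$$

On $\mathcal F_\tau$ we have $f\ge2\sqrt\tau\,(1+\sqrt z-w)$. So every minimizer satisfies $w-\sqrt z\ge\alpha/4$, and hence $w^2-z\ge\alpha^2/16$. Since $w^2-z$ is Lipschitz on $N$ and vanishes on $\mathcal S$, we get $e(\tau)\ge c\,\tau^{1/(2\omega-1)}$.

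In the next example MPEC-MFCQ holds, with $\xi$ the direction of the variable $t$, but the multiplier is not unique.

**Example 2.4.** (i) For $\omega\ge2$, minimize $t$ subject to

$$t\ge u+v+|z|^\omega,\qquad t\ge3(u+v)-|z|^\omega.$$

By the first constraint the origin has order $\omega$. Together the constraints say $t\ge2(u+v)+\big||z|^\omega-u-v\big|$. So the solutions of $P_\tau$ have $u=v=\sqrt\tau$ and $|z|^\omega=2\sqrt\tau$, and $e(\tau)\asymp\tau^{1/(2\omega)}$.

(ii) Any $\theta\in(\frac14,\frac12]$ can be written as $\frac14+(k-1)2^{-l-2}$ with an integer $l\ge1$ and a real $k\in[2,3]$. Take pairs $(u_i,v_i)$, $0\le i\le l$, and put $E_0=|u_0|^k$ and $E_i=u_i-v_i$ for $i\ge1$. Minimize $t$ subject to $-t\le\psi\le t$ for each of the functions $\psi$ in the list

$$u_0-v_0,\qquad u_i+v_i-2u_0-E_{i-1}\ \ (1\le i\le l),\qquad z^2-E_l .$$

On $\mathcal F\cap N$ we obtain in turn $u_0+v_0=|u_0-v_0|\le t$, $u_i+v_i=O(t)$ and $z^2=O(t)$. So $\mathcal S=\{0\}$ has order two.

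For $\tau>0$ the minimal value is again $0$. It is attained exactly when all $\psi$ vanish. This forces $u_0=v_0=\sqrt\tau$ and, since $u_i+v_i\ge2\sqrt\tau$ and $z^2\ge0$,

$$E_i\ge0,\qquad E_i^2=E_{i-1}(4\sqrt\tau+E_{i-1}),\qquad 1\le i\le l.$$

Conversely, this recursion defines such a point. It gives $E_l/\sqrt\tau\asymp\tau^{(k-1)/2^{l+1}}$, and so $e(\tau)\asymp|z|\asymp\tau^\theta$.

Thus under MPEC-MFCQ every exponent in $[\frac14,\frac12]$ occurs at some minimizer of order two.

We now fix the local notation at a point $\bar x\in\mathcal F$. After interchanging $r_i$ and $s_i$ where necessary, $r_i(\bar x)=0$ for all $i$. Put

$$J(\bar x)=\{j\mid g_j(\bar x)=0\},\qquad I_{rs}=\{i\mid s_i(\bar x)=0\},\qquad I_r=I\setminus I_{rs}.$$

For $i\in I_r$ we replace $(r_i,s_i)$ by $(r_is_i,1)$. Near $\bar x$ this changes neither the sets $\mathcal F_\tau$ nor the KKT points of $P_\tau$, $\tau>0$, and it multiplies $\nabla r_i(\bar x)$ by a positive number. We collect the active functions in

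$$h=(g_j,\ j\in J(\bar x);\ \ r_i,\ i\in I;\ \ s_i,\ i\in I_{rs}),\qquad A=\nabla h(\bar x).$$

Then $h(\bar x)=0$. For $x$ near $\bar x$ and all $\tau\ge0$, with the components suitably grouped,

$$x\in\mathcal F_\tau\iff h(x)\in Z_\tau:=\mathbb R_+^{J(\bar x)}\times\{\tau\}^{I_r}\times\Gamma_\tau^{I_{rs}} . \tag{3}$$

A *multiplier* at $\bar x$ is a vector $\bar\lambda=(\bar\gamma,\bar\rho,\bar\sigma)$, indexed like $h$, with $\nabla f(\bar x)=\bar\lambda^TA$ and $\bar\gamma\ge0$. We associate with it

$$J_+=\{j\mid\bar\gamma_j>0\},\qquad J_0=J(\bar x)\setminus J_+,\qquad L=f-\bar\lambda^Th,\qquad H=\nabla^2L(\bar x).$$

Note that $L(\bar x)=f(\bar x)$ and $\nabla L(\bar x)=0$.

For $J'\subset J(\bar x)$, condition $\mathrm{MF}(J')$ has two parts:

- The rows of $A$ other than $\nabla g_j(\bar x)$, $j\in J'$, are linearly independent.
- Some vector $\xi$ orthogonal to these rows satisfies $\nabla g_j(\bar x)\xi>0$ for all $j\in J'$.

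*MPEC-LICQ* is $\mathrm{MF}(\emptyset)$, and *MPEC-MFCQ* is $\mathrm{MF}(J(\bar x))$. *MPEC-SMFCQ* [11] means that a multiplier exists for which $\mathrm{MF}(J_0)$ holds. By [7], this is equivalent to existence and uniqueness of the multiplier. At a local minimizer of P,

$$\text{MPEC-LICQ}\ \Rightarrow\ \text{MPEC-SMFCQ}\ \Rightarrow\ \text{MPEC-MFCQ}.$$

We use Robinson's stability theorem in the following form.

**Lemma 2.1** ([10]). *Let $\mathrm{MF}(J')$ hold at $\bar x$. There is $K$ such that, for all $x$ near $\bar x$ and all $b$ near $0$, some $x'$ satisfies*

$$\|x'-x\|\le K\|h(x)-b\|,\qquad h(x')\ge b,$$

*with equality in every component except possibly $g_j$, $j\in J'$.*

We say that $x'$ is obtained by *moving $x$ to the level $b$*. If $b\in Z_\tau$, then $x'\in\mathcal F_\tau$ by (3). Under MPEC-SMFCQ we always take $J'=J_0$, so that

$$f(x')=L(x')+\bar\lambda^Tb. \tag{4}$$

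## 3. Optimality conditions for P and $P_\tau$

Throughout this section $\bar x$ is a local minimizer of P satisfying MPEC-SMFCQ. The critical cone is

$$C_{\bar x}=\{d\mid Ad\in Z_0,\ \nabla f(\bar x)d\le0\}.$$

*MPEC-SOC* means $d^THd>0$ for all $d\in C_{\bar x}\setminus\{0\}$. The normalization of Section 2 does not affect this condition, because it leaves $d^THd$ unchanged when $\nabla r_i(\bar x)d=0$ for all $i\in I_r$.

The first lemma is known (cf. [11]); we include its short proof.

**Lemma 3.1.** *We have $\bar\rho_i,\bar\sigma_i\ge0$ for $i\in I_{rs}$, and $d^THd\ge0$ on $C_{\bar x}$. The minimizer $\bar x$ has order two if and only if MPEC-SOC holds.*

*Proof.* Let $Ad\in Z_0$ and $t\downarrow0$. Moving $\bar x+td$ to the level $tAd$ gives $y=\bar x+td+O(t^2)\in\mathcal F$. By (4),

$$f(y)-f(\bar x)=t\,\bar\lambda^TAd+\tfrac12t^2d^THd+o(t^2).$$

Hence $\bar\lambda^TAd\ge0$. By $\mathrm{MF}(J_0)$, the components of $Ad$ outside $J_0$ can be prescribed freely while those in $J_0$ are kept nonnegative. Prescribing unit vectors gives the signs. For $d\in C_{\bar x}$ the linear term vanishes. So $d^THd\ge0$, with strict inequality if $d\ne0$ and $\bar x$ has order two.

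If $\bar x$ does not have order two, there are feasible $y\to\bar x$, $y\neq\bar x$, with $f(y)-f(\bar x)=o(\|y-\bar x\|^2)$. Any limit $d$ of $(y-\bar x)/\|y-\bar x\|$ lies in $C_{\bar x}$, and $L(y)\le f(y)$ gives $d^THd\le0$. □

It follows that $\bar\lambda_kb_k\ge0$ for every component of every $b\in Z_0$. In particular,

$$C_{\bar x}=\{d\mid Ad\in Z_0,\ (Ad)_k=0\text{ whenever }\bar\lambda_k\ne0\}. \tag{5}$$

For $k=0,1,2$ let $I_k$ be the set of those $i\in I_{rs}$ for which exactly $k$ of the numbers $\bar\rho_i,\bar\sigma_i$ are positive. After a further interchange we assume

$$\bar\rho_i>0=\bar\sigma_i\qquad\text{for }i\in I_1.$$

Condition *MPEC-SC* of [2] says that $I_0$, $I_1$ and $J_0$ are all empty.

For $\tau>0$ the functions $r_i,s_i$ are positive on $\mathcal F_\tau$. So a point $x\in\mathcal F_\tau$ near $\bar x$ is a KKT point of $P_\tau$ if and only if some $\lambda=(\gamma,\rho,\sigma)$ satisfies

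$$\nabla f(x)=\lambda^T\nabla h(x),\qquad \gamma_j\ge0,\quad \gamma_jg_j(x)=0,\qquad \rho_ir_i(x)=\sigma_is_i(x)\ \ (i\in I_{rs}). \tag{6}$$

Indeed, if $\nu_i$ is the multiplier of $r_is_i=\tau$, then $\rho_i=\nu_is_i(x)$ and $\sigma_i=\nu_ir_i(x)$.

**Lemma 3.2.** *There are $\varepsilon,K>0$ such that the following holds for all $\tau>0$. Every local minimizer of $P_\tau$ in $B_\varepsilon(\bar x)$ is a KKT point. If $x\in\mathcal F_\tau\cap B_\varepsilon(\bar x)$ and $\lambda$ satisfy (6), and $R=\|x-\bar x\|$, then*

(a) *$\|\lambda-\bar\lambda\|\le KR$, and $g_j(x)=0$ for $j\in J_+$;*

(b) *$r_i(x),s_i(x)\le K\sqrt\tau$ for $i\in I_2$, and $r_i(x)\le KR\,s_i(x)$ for $i\in I_1$.*

*Proof.* Let $M$ be the closed cone of vectors $\mu$ whose components in $J_0$ are nonnegative. Suppose $\mu\in M$ and $\mu^TA=0$. Multiplication by $\xi$ shows that these components vanish, and linear independence then gives $\mu=0$. By compactness,

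$$\|\mu^T\nabla h(x)\|\ge c\|\mu\|\qquad\text{for }\mu\in M\text{ and }x\text{ near }\bar x.$$

Therefore the Fritz John conditions at a nearby local minimizer cannot give weight zero to $f$, and (6) holds there.

For any solution of (6), the vector $\mu=\lambda-\bar\lambda$ lies in $M$ and satisfies $\mu^T\nabla h(x)=\nabla L(x)=O(R)$. This proves the estimate in (a). For small $\varepsilon$ it implies $\gamma_j>0$, and hence $g_j(x)=0$, for $j\in J_+$.

Finally, $r_i(x)/s_i(x)=\sigma_i/\rho_i$ for $i\in I_1\cup I_2$. This ratio is $O(R)$ for $i\in I_1$ and lies between positive constants for $i\in I_2$. Together with $r_i(x)s_i(x)=\tau$ this gives (b). □

The last lemma of this section is needed only for Theorem 5.1(c).

**Lemma 3.3.** *There is $K$ with the following property. If $d\in C_{\bar x}$ and $0\le\beta_i\le\nabla s_i(\bar x)d$ for $i\in I_1$, then some $d'\in C_{\bar x}$ satisfies*

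$$\nabla s_i(\bar x)d'\ge\beta_i\ \ (i\in I_1),\qquad d'^THd'\le d^THd,\qquad\|d'\|\le K\|\beta\|.$$

*Proof.* The cone $C_{\bar x}$ is a finite union of polyhedral cones. Choose one containing $d$, add the constraints $\nabla s_i(\bar x)w\ge\beta_i$, and write the resulting system as $Bw\ge b$ with $b=(0,\beta)$. On this nonempty polyhedron $w^THw\ge0$. By the Frank–Wolfe theorem [4], a quadratic function bounded below on a nonempty polyhedron attains its minimum, say at $w^*$.

Let $E$ be the set of rows active at $w^*$. The linear system

$$Bw\ge b,\qquad B_Ew=b_E,\qquad Hw=B_E^T\mu$$

has a solution $(w^*,\mu^*)$. Every solution $(w,\mu)$ has the same objective value, because

$$w^THw-w^{*T}Hw^*=(w-w^*)^TB_E^T(\mu+\mu^*)=0.$$

By Hoffman's bound [6], a solvable linear system has a solution whose norm is at most a constant times the norm of the right-hand side, where the constant depends only on the matrix. Only finitely many matrices occur here, so such a solution provides $d'$. □

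## 4. Passing between the feasible sets $\mathcal F$ and $\mathcal F_\tau$

A point of $\Gamma_\tau$ is carried into $\Gamma_0$ by setting its smaller coordinate, which is at most $\sqrt\tau$, to zero. A point of $\Gamma_0$ is carried into $\Gamma_\tau$ by adding $(a,a)$ with a suitable $a\in(0,\sqrt\tau]$. So $Z_\tau$ and $Z_0$ have Hausdorff distance $O(\sqrt\tau)$. We need two refinements that keep track of the objective.

At a local minimizer $\bar x$ satisfying MPEC-SMFCQ define

$$\Lambda=\Lambda(\bar x)=2\sum_{i\in I_{rs}}\sqrt{\bar\rho_i\bar\sigma_i},\qquad \pi_\tau(b)=\Lambda\sqrt\tau+\tau\sum_{i\in I_1}\frac{\bar\rho_i}{b_{s_i}}+\tau\sum_{i\in I_r}\bar\rho_i .$$

Here $b$ is indexed like $h$, and $b_{s_i}$ is the component belonging to $s_i$.

**Lemma 4.1.** *Let $\bar x$ be a local minimizer satisfying MPEC-SMFCQ. There is $K$ such that for $0<\tau\le1$:*

(a) *$\bar\lambda^Tb\ge\pi_\tau(b)$ for all $b\in Z_\tau$.*

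(b) *If $b\in Z_0$, $\bar\lambda^Tb=0$ and $b_{s_i}\ge\sqrt\tau$ for $i\in I_1$, then some $b^\tau\in Z_\tau$ satisfies $\|b^\tau-b\|\le K\sqrt\tau$ and $\bar\lambda^Tb^\tau=\pi_\tau(b)$.*

*Proof.* Part (a) follows from $\bar\gamma\ge0$ and the inequality $\bar\rho_iu+\bar\sigma_iv\ge2\sqrt{\bar\rho_i\bar\sigma_i\tau}$ on $\Gamma_\tau$, applied for $i\in I_2$.

In (b) we have $b_k=0$ whenever $\bar\lambda_k\ne0$. Keep the $g$-components, and set those in $I_r$ equal to $\tau$. Replace the pairs in $I_2$ by $\sqrt\tau\,(\sqrt{\bar\sigma_i/\bar\rho_i},\sqrt{\bar\rho_i/\bar\sigma_i})$ and those in $I_1$ by $(\tau/b_{s_i},b_{s_i})$. Carry the pairs in $I_0$ into $\Gamma_\tau$ as described above. □

The second refinement lets a point of $\mathcal F_\tau$ and a point of $\mathcal F$ approximately change places. It uses no multipliers, so it applies uniformly along a solution set on which the multipliers vary.

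**Lemma 4.2.** *Let MPEC-LICQ hold at $\bar x\in\mathcal F$. There are $\varepsilon,K>0$ with the following property. If $x\in\mathcal F_\tau$ and $y\in\mathcal F$ lie in $B_\varepsilon(\bar x)$ and $0<\sqrt\tau\le\delta\le\varepsilon$, then there are $x'\in\mathcal F_\tau$ and $y'\in\mathcal F$ with $\|x'-y\|\le K\delta$, $\|y'-x\|\le K\delta$ and*

$$f(x')+f(y')\le f(x)+f(y)+K\Big(\frac\tau\delta+\delta\|x-y\|+\delta^2\Big). \tag{7}$$

*Proof.* Put $\eta=\tau/\delta\le\delta$. Given $p=(u,v)\in\Gamma_\tau$ and $q=(a,b)\in\Gamma_0$, we first construct $p'\in\Gamma_\tau$ and $q'\in\Gamma_0$ with

$$\|p'-q\|_\infty\le\delta,\qquad\|q'-p\|_\infty\le\delta,\qquad\|p'+q'-p-q\|_\infty\le\eta. \tag{8}$$

Call a point *large* if one of its coordinates exceeds $\delta$. There are four cases.

1. *Neither point is large.* Take $p'=p$ and $q'=q$.
2. *Both are large.* Obtain $q'$ from $p$ by setting the smaller coordinate to zero. Obtain $p'$ from $q$ by raising the zero coordinate to $\tau/\|q\|_\infty$. Then $p-q'$ and $p'-q$ both lie in $[0,\eta]^2$.
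3. *Only $q$ is large.* By symmetry let $q=(0,b)$ with $b>\delta$. Take $q'=(u,0)$ and $p'=(\tau/(b+v),\,b+v)$. Then $p'+q'-p-q=(\tau/(b+v),0)$.
4. *Only $p$ is large.* By symmetry let $v>\delta$, so that $u<\eta$. Put $a'=\max\{a,\eta\}$ and $b'=\tau/a'\le\delta$. Take $p'=(a',b')$ and $q'=(0,\,v+b-b')$. Then $p'+q'-p-q=(a'-a-u,0)$, and both $a'-a$ and $u$ lie in $[0,\eta]$.

In each case (8) holds.

By MPEC-LICQ, $h$ can be completed by affine functions to a local $C^2$ diffeomorphism. This map is locally bi-Lipschitz, so it suffices to work in the new coordinates. There $\mathcal F_\tau$ is locally the product of $Z_\tau$ and a linear space.

Apply (8) to each pair in $I_{rs}$. In the components of $I_r$, give $x'$ the value $\tau$ and $y'$ the value $0$. In all other components let $x'$ agree with $y$ and $y'$ with $x$. Then $x'-y$ and $y'-x$ are $O(\delta)$, and their sum is $O(\tau/\delta)$. Adding the expansions

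$$\begin{aligned}f(x')-f(y)&=\nabla f(y)(x'-y)+O(\delta^2),\\ f(y')-f(x)&=\nabla f(y)(y'-x)+O(\delta\|x-y\|+\delta^2)\end{aligned}$$

gives (7). □

## 5. Rates for the optimal values and the solutions of $P_\tau$

We often argue along a sequence $\tau\downarrow0$ and suppress its index. The first lemma repeats the argument of [2, Corollary 5.1], with Lemma 2.1 in place of linear independence.

**Lemma 5.1.** *Let MPEC-MFCQ hold on $\mathcal S$. For small $\tau>0$ the set $\mathcal S_\tau$ is nonempty and consists of local minimizers of $P_\tau$, and $e(\tau)\to0$. If $\mathcal S$ has order $\omega\ge1$, then $e(\tau)=O(\tau^{1/(2\omega)})$.*

*Proof.* Move a point of $\mathcal S$ to a level in $Z_\tau$ of norm $O(\sqrt\tau)$. This shows that $\mathcal F_\tau\cap N\ne\emptyset$ and $\varphi_\tau\le\varphi+O(\sqrt\tau)$. So every limit of points $x\in\mathcal S_\tau$ lies in $\mathcal S$. By compactness $e(\tau)\to0$, and $\mathcal S_\tau\subset\operatorname{int}N$ for small $\tau$.

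Again by compactness, it suffices to prove a bound for $e(\tau)$ along sequences

$$\tau\downarrow0,\qquad x\in\mathcal S_\tau,\qquad x\to\bar x\in\mathcal S. \tag{9}$$

Along such a sequence Lemma 2.1 gives $y\in\mathcal F$ with $\|y-x\|=O(\sqrt\tau)$. Then $f(y)\le\varphi+O(\sqrt\tau)$, and (2) completes the proof. □

By Example 2.4(i), this exponent is optimal under MPEC-MFCQ for every $\omega\ge2$. When the multiplier is unique, the term of order $\sqrt\tau$ can be identified.

**Lemma 5.2.** *Let MPEC-SMFCQ hold on $\mathcal S$, and let $\bar x\in\mathcal S$. Then*

$$\varphi_\tau\le\varphi+\Lambda(\bar x)\sqrt\tau+O(\tau^{2/3}). \tag{10}$$

*Along a sequence (9) there are $y\in\mathcal F$ with $\|y-x\|=O(\sqrt\tau)$, $\bar\lambda^Th(y)=0$, $s_i(y)\ge\sqrt\tau$ for $i\in I_1$, and*

$$\varphi_\tau\ge f(y)+\pi_\tau(h(y))-O(\|x-\bar x\|\sqrt\tau+\tau). \tag{11}$$

*Proof.* Let $b_{s_i}=\tau^{1/3}$ for $i\in I_1$, and let all other components of $b$ vanish. Move $\bar x$ to the level $b^\tau$ of Lemma 4.1(b). This gives $x'\in\mathcal F_\tau$ with $\|x'-\bar x\|=O(\tau^{1/3})$. Hence $L(x')=\varphi+O(\tau^{2/3})$, and (4) yields (10).

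For (11), Lemma 3.2 applies to $x$. In particular $r_i(x)\le\sqrt\tau\le s_i(x)$ for $i\in I_1$. Form $b\in Z_0$ from $h(x)$ by setting to zero the components $r_i$ with $i\in I_r\cup I_1$, both components of each pair in $I_2$, and the smaller component of each pair in $I_0$. By Lemma 3.2, $\|h(x)-b\|=O(\sqrt\tau)$ and $\bar\lambda^Tb=0$.

Move $x$ to the level $b$ and call the result $y$. Then $f(y)=L(y)$, and $s_i(y)=s_i(x)$ for $i\in I_1$. Lemma 4.1(a) gives $f(x)\ge L(x)+\pi_\tau(h(y))$. Since $\nabla L(\bar x)=0$, we also have $L(x)-L(y)=O(\|x-\bar x\|\sqrt\tau+\tau)$. □

Note that $\pi_\tau(h(y))\ge\Lambda\sqrt\tau-O(\tau)$. A first consequence, which needs no growth condition, describes the solutions that the method selects.

**Corollary 5.1.** *Let MPEC-SMFCQ hold on $\mathcal S$. Then every limit of points of $\mathcal S_\tau$, $\tau\downarrow0$, minimizes $\Lambda$ over $\mathcal S$, and*

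$$\varphi_\tau=\varphi+\sqrt\tau\,\min_{\mathcal S}\Lambda+o(\sqrt\tau).$$

*Proof.* By (10), $\limsup(\varphi_\tau-\varphi)/\sqrt\tau\le\inf_{\mathcal S}\Lambda$. Along any sequence (9), inequality (11) and $f(y)\ge\varphi$ give $\liminf(\varphi_\tau-\varphi)/\sqrt\tau\ge\Lambda(\bar x)$. □

**Theorem 5.1.** *Let $\mathcal S$ have order $\omega\ge2$.*

(a) *If MPEC-LICQ holds on $\mathcal S$, then $e(\tau)=O(\tau^{1/(2\omega-1)})$.*

(b) *If $\mathcal S=\{\bar x\}$ and MPEC-SMFCQ holds at $\bar x$, then $e(\tau)=O(\tau^\theta)$ with*

$$\theta=\min\Big\{\frac2{3\omega},\ \frac1{2\omega-2}\Big\}.$$

(c) *If $\mathcal S=\{\bar x\}$, $\omega=3$, MPEC-LICQ holds at $\bar x$ and the data are $C^3$, then $e(\tau)=O(\tau^{1/4})$.*

*In each part, and for each admitted $\omega$, the statement is false with any larger exponent.*

*Proof.* If one of the bounds fails, there is a sequence (9) along which $R=\operatorname{dist}(x,\mathcal S)$, divided by the asserted power of $\tau$, tends to infinity. We derive a contradiction in each case.

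(a) Since $2\omega-1\ge3$, we have $\tau=o(R^3)$. So $\delta=\sqrt{\tau/R}$ satisfies $\sqrt\tau\le\delta=o(R)$. Let $y\in\mathcal S$ be nearest to $x$. Then $y\to\bar x$, and Lemma 4.2 provides $x'$ and $y'$. As $x'\in\mathcal F_\tau\cap N$, we have $f(x')\ge f(x)$. Also $\operatorname{dist}(y',\mathcal S)\ge R/2$. By (2) and (7),

$$\kappa(R/2)^\omega\le f(y')-f(y)=O(\tau/\delta+\delta R)=O(\sqrt{\tau R}).$$

Hence $R^{2\omega-1}=O(\tau)$, a contradiction.

(b) Here $\sqrt\tau=o(R)$, so the point $y$ of Lemma 5.2 satisfies $\|y-\bar x\|\ge R/2$. The terms $\Lambda\sqrt\tau$ in (10) and (11) cancel, leaving

$$\kappa(R/2)^\omega\le f(y)-\varphi=O(\tau^{2/3}+R\sqrt\tau). \tag{12}$$

Thus $R=O(\tau^{2/(3\omega)}+\tau^{1/(2\omega-2)})$, a contradiction.

(c) Use the coordinates from the proof of Lemma 4.2, which are now $C^3$. We may then assume $\bar x=0$, $\varphi=0$ and $h(x)=Ax$. Write

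$$L(x)=Q(x)+T(x)+o(\|x\|^3),$$

where $Q(x)=\frac12x^THx$ and $T$ is a cubic form. Near the origin, $C_{\bar x}$ is contained in $\mathcal F$ and $f=L$ on it. Growth of order three therefore implies

$$T(d)>0\qquad\text{for all }d\in C_{\bar x}\setminus\{0\}\text{ with }Q(d)=0. \tag{13}$$

Along our sequence $\tau=o(R^4)$. The point $y$ of Lemma 5.2 lies in $C_{\bar x}$, and on a subsequence $y/R\to d$ with $\|d\|=1$. By (12), $L(y)=f(y)=o(R^2)$, so $Q(d)=0$. Inequality (11) becomes

$$\varphi_\tau\ge Q(y)+\pi_\tau(Ay)+R^3T(d)-o(R^3). \tag{14}$$

Apply Lemma 3.3 to $y$ with $\beta_i=\min\{s_i(y),\tau^{1/4}\}\ge\sqrt\tau$. It gives $y'\in C_{\bar x}$ with $Q(y')\le Q(y)$, $\|y'\|=O(\tau^{1/4})$ and

$$\frac{\tau}{s_i(y')}\le\frac\tau{\beta_i}\le\frac\tau{s_i(y)}+\tau^{3/4},\qquad i\in I_1.$$

Moving $y'$ to the level $(Ay')^\tau$ gives $x'=y'+O(\sqrt\tau)\in\mathcal F_\tau$, and $L(x')=Q(y')+O(\tau^{3/4})$. By (4),

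$$\varphi_\tau\le Q(y)+\pi_\tau(Ay)+O(\tau^{3/4}).$$

Since $\tau^{3/4}=o(R^3)$, comparison with (14) gives $T(d)\le0$. This contradicts (13).

It remains to check optimality. Example 2.1 settles (c), and also (a) and (b) for $\omega=2$. For $\omega>2$, Example 2.3 settles (a). Part (b) follows from Example 2.2(ii) if $2<\omega<4$ and from Example 2.2(i) if $\omega\ge4$. □

At a minimizer of order two we can go beyond worst-case bounds and find the exact rate for each individual program. For the uniqueness statement we use the subspace

$$V=\{d\mid\nabla r_i(\bar x)d=0\text{ for }i\in I_r,\ \ (Ad)_k=0\text{ whenever }\bar\lambda_k\ne0\}\supset C_{\bar x}.$$

**Theorem 5.2.** *Let $\bar x$ be a local minimizer of P at which MPEC-SMFCQ and MPEC-SOC hold. Put*

$$\theta=\begin{cases}1&\text{if }I_{rs}=\emptyset,\\ 1/2&\text{if }I_{rs}\ne\emptyset\text{ and }I_1=\emptyset,\\ 1/3&\text{if }I_1\ne\emptyset.\end{cases}$$

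*There are $\varepsilon,\tau_0,c,K>0$ such that the following holds.*

(a) *For $0<\tau\le\tau_0$ the program $P_\tau$ has a local minimizer in $B_\varepsilon(\bar x)$. All local minimizers and all KKT points $x$ of $P_\tau$ in this ball satisfy*

$$c\,\tau^\theta\le\|x-\bar x\|\le K\tau^\theta.$$

*In particular, the rate $O(\sqrt\tau)$ holds if and only if $I_1=\emptyset$.*

(b) *Let $I_1\ne\emptyset$, and let $N$ be such that $\mathcal S=\{\bar x\}$. Then the function*

$$\Psi(d)=\tfrac12d^THd+\sum_{i\in I_1}\frac{\bar\rho_i}{\nabla s_i(\bar x)d}$$

*attains its minimum on $D=\{d\in C_{\bar x}\mid\nabla s_i(\bar x)d>0,\ i\in I_1\}$, and*

$$\varphi_\tau=\varphi+\Lambda\,\tau^{1/2}+\big(\min_D\Psi\big)\,\tau^{2/3}+o(\tau^{2/3}).$$

*For $x_\tau\in\mathcal S_\tau$, every accumulation point of $(x_\tau-\bar x)/\tau^{1/3}$ as $\tau\downarrow0$ minimizes $\Psi$ on $D$.*

(c) *Suppose that MPEC-LICQ holds, $I_0=\emptyset$, and $H$ is positive definite on $V$. Then for $0<\tau\le\tau_0$ the program $P_\tau$ has exactly one KKT point in $B_\varepsilon(\bar x)$, and this point is a local minimizer.*

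*Proof.* (a) By Lemma 3.1, $\bar x$ is a strict local minimizer. Lemma 5.1, with $N$ a small ball, gives local minimizers of $P_\tau$ converging to $\bar x$. By Lemma 3.2 it remains to estimate $R=\|x-\bar x\|$ for KKT points $x$.

We have $\tau=r_i(x)=O(R)$ for $i\in I_r$, and $\tau=r_i(x)s_i(x)=O(R^2)$ for $i\in I_{rs}$. For $i\in I_1$, Lemma 3.2(b) gives $\tau\le KR\,s_i(x)^2=O(R^3)$. This proves the lower bound.

Suppose the upper bound fails for every choice of $\varepsilon,\tau_0,K$. Then there are $\tau\downarrow0$ and KKT points $x\to\bar x$ with $\tau^\theta=o(R)$ and $(x-\bar x)/R\to d$, $\|d\|=1$. Note that $\tau=o(R)$, and that $\sqrt\tau=o(R)$ if $I_{rs}\ne\emptyset$. Since $h(x)/R\to Ad$, it follows that $Ad\in Z_0$. Lemma 3.2 and (5) then give $d\in C_{\bar x}$.

Put $\mu=\lambda-\bar\lambda=O(R)$, and multiply $\nabla L(x)=\mu^T\nabla h(x)$ by $x-\bar x$. Because $\nabla h(x)(x-\bar x)=h(x)+O(R^2)$, we obtain

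$$R^2\,d^THd=\mu^Th(x)+o(R^2).$$

We estimate the contributions to $\mu^Th(x)$ by (6) and Lemma 3.2.

- Each $j\in J(\bar x)$ contributes zero.
- Each $i\in I_r$ contributes $O(R\tau)$, and each $i\in I_2$ contributes $O(R\sqrt\tau)$.
- For $i\in I_0$ the contribution is $\rho_ir_i+\sigma_is_i$. Its two terms are equal, and $\rho_i,\sigma_i=O(R)$. So it is $O(R\min\{r_i,s_i\})=O(R\sqrt\tau)$.
- For $i\in I_1$ the contribution is $(\rho_i-\bar\rho_i)r_i+\sigma_is_i=(2\rho_i-\bar\rho_i)r_i$. Since $r_i^2\le KR\tau$, it is $O(\sqrt{R\tau})$. In this case $\theta=1/3$, so $\tau=o(R^3)$.

All contributions are $o(R^2)$. Hence $d^THd=0$, contrary to MPEC-SOC.

(b) Put $t=\tau^{1/3}$. For $d'\in D$ and small $\tau$, Lemma 4.1(b) applies to $tAd'$. Moving $\bar x+td'$ to the level $(tAd')^\tau$ gives a point $\bar x+td'+O(\sqrt\tau)$ of $\mathcal F_\tau$. By (4),

$$\varphi_\tau\le\varphi+\Lambda\sqrt\tau+t^2\Psi(d')+o(t^2).$$

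By (a) and Lemma 5.1, the vectors $(x_\tau-\bar x)/t$ are bounded. Let $d$ be their limit along a sequence. As in (a), $d\in C_{\bar x}$. For $i\in I_1$, Lemma 3.2(b) and (a) give $s_i(x_\tau)^2\ge\tau/(K\|x_\tau-\bar x\|)\ge ct^2$. So $d\in D$. By Lemma 4.1(a), along this sequence

$$\varphi_\tau\ge L(x_\tau)+\pi_\tau(h(x_\tau))=\varphi+\Lambda\sqrt\tau+t^2\Psi(d)+o(t^2).$$

Thus $\Psi(d)\le\Psi(d')$ for all $d'\in D$. Every sequence $\tau\downarrow0$ has a subsequence of this kind, so the expansion follows.

(c) Suppose there are $\tau\downarrow0$ and distinct KKT points $x,x'\to\bar x$ of $P_\tau$. Let $\Delta$ denote the value of a quantity at $x$ minus its value at $x'$, and put $\ell=\|\Delta x\|$. By MPEC-LICQ, the first equation in (6) expresses $\lambda$ as a $C^1$ function of $x$, independent of $\tau$. So $\Delta\lambda=O(\ell)$. Subtracting the equations $\nabla L=(\lambda-\bar\lambda)^T\nabla h$ at the two points and multiplying by $\Delta x$ gives

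$$\Delta x^TH\Delta x=\Delta\lambda^T\Delta h+o(\ell^2). \tag{15}$$

Complementarity gives $\Delta\gamma_j\Delta g_j\le0$ for $j\in J(\bar x)$, and $\Delta g_j=0$ for $j\in J_+$. For $i\in I_r$ we have $\Delta r_i=0$. For $i\in I_2$ we have $r_i=\sqrt{\tau\sigma_i/\rho_i}$ and $s_i=\sqrt{\tau\rho_i/\sigma_i}$, so $\Delta r_i$ and $\Delta s_i$ are $O(\sqrt\tau\,\ell)$.

Let $i\in I_1$. By Lemma 3.2(b), $\tau/s_i^2=r_i/s_i\to0$ at both points. Therefore

$$\Delta r_i=-\frac{\tau}{s_i(x)s_i(x')}\,\Delta s_i=o(\ell).$$

Moreover $\sigma_i=\rho_i\tau/s_i^2$. With $\rho_i>0$ taken at $x$, this gives

$$\Delta\sigma_i\,\Delta s_i=\rho_i\,\Delta(\tau s_i^{-2})\,\Delta s_i+\frac{\tau}{s_i(x')^2}\,\Delta\rho_i\,\Delta s_i\le o(\ell^2),$$

because $s\mapsto s^{-2}$ is decreasing.

Consequently any limit $d$ of $\Delta x/\ell$ is a unit vector in $V$, and (15) gives $d^THd\le0$. This contradiction proves uniqueness. By (a), the unique KKT point is a local minimizer. □

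Under MPEC-SC we have $I_0=I_1=\emptyset$ and $V=C_{\bar x}$. Parts (a) and (c) therefore contain [2, Theorem 5.1]. They also apply to the global minimizers of $P_\tau$ when $\bar x$ is the only global minimizer of P and the feasible sets are uniformly bounded, by Lemma 5.1.

Neither of the last two hypotheses in (c) can simply be omitted.

**Example 5.1.** We keep the conventions of Section 2. In both programs below, the origin satisfies MPEC-LICQ and MPEC-SOC.

(i) Minimize $u+v+(w_1+w_2-v)^2+w_1w_2$ subject to $w_1,w_2\ge0$. Here $I_0=\emptyset$, but $H$ is indefinite on $V$. The program $P_\tau$ has two solutions, given by $u=v=\sqrt\tau$ and $w=(\sqrt\tau,0)$ or $w=(0,\sqrt\tau)$.

(ii) Minimize $u_1+v_1+u_2^2+v_2^2+(u_2+v_2-6v_1)^2$. Here $H$ is positive definite on $V$, but $I_0=\{2\}$. By (6) and Lemma 3.2, solutions of $P_\tau$ satisfy $v_1/\sqrt\tau\to1$. Since $u_2^2+v_2^2=(u_2+v_2)^2-2\tau$, minimizing over the second pair gives $u_2+v_2=3v_1>2\sqrt\tau$. So $u_2\ne v_2$, and interchanging these two variables gives a second solution.

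**Remark 5.1.** If the hypotheses of both (b) and (c) hold, then $D$ is convex and $\Psi$ is strictly convex on it. Hence $x_\tau=\bar x+\tau^{1/3}d^*+o(\tau^{1/3})$, where $d^*\ne0$ is the unique minimizer of $\Psi$ on $D$.

**Remark 5.2.** Theorem 5.2(a) covers all nearby KKT points, whereas Theorem 5.1 concerns only the minimizers over $N$. For $2<\omega<4$, Example 2.2(ii) shows that the exponent $2/(3\omega)$ cannot be increased for $C^2$ data. We do not claim that a single program attains it.
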